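\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}

\title{A Short Proof of the Optimality Conditions\\ for Constrained Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local minimax points describe local optimality in nonconvex-nonconcave problems where the minimizing player moves first. Dai and Zhang (2020) gave necessary conditions and sufficient conditions for such points when both players are constrained. Their proof differentiates the solution mapping of the lower-level problem, in a generalized sense if strict complementarity fails. We derive all three of their theorems from one identity, obtained by completing the square in the Taylor expansion of the Lagrangian at the given point. The identity reduces the minimax problem to the minimization of an explicit quadratic polynomial over the upper-level feasible set. No sensitivity theorem or nonsmooth analysis is used, and the second-order necessary condition is obtained without strict complementarity.

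\vskip 6pt \noindent \textbf{Key words}: constrained minimax optimization, local minimax point, second-order optimality conditions, Schur complement, completing the square.

\vskip 6pt \noindent \textbf{AMS subject classification}: 90C30, 90C46, 90C47
\end{abstract}

\section{Introduction}

In adversarial learning and robust decision making, one player chooses $x$ and an opponent answers with $y$, from a set that may depend on $x$. This leads to the problem
\begin{equation}\label{P}
\min_{x\in\Phi}\ \max_{y\in Y(x)} f(x,y)
\end{equation}
with
$$
\Phi=\{x\in\R^n: H(x)=0,\ G(x)\le 0\},\qquad
Y(x)=\{y\in\R^m: h(x,y)=0,\ g(x,y)\le 0\}.
$$
Here $f,h,g,H,G$ take values in $\R,\R^{m_1},\R^{m_2},\R^{n_1},\R^{n_2}$, respectively. The following notion is due to Jin, Netrapalli and Jordan (2019) \cite{JNJ} in the unconstrained case, and to Dai and Zhang (2020) \cite{DZ} in general. We write $\B_\delta(\cdot)$ for a closed Euclidean ball.

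\begin{definition}\label{def:lmm}
Let $x^*\in\Phi$ and $y^*\in Y(x^*)$. We call $(x^*,y^*)$ a local minimax point of Problem (\ref{P}) if there are radii $\eta(\delta)\ge0$, tending to $0$ as $\delta\downarrow0$, such that
\begin{equation}\label{lmm}
f(x^*,y)\le f(x^*,y^*)\le\max\{f(x,z): z\in Y(x)\cap\B_{\eta(\delta)}(y^*)\}
\end{equation}
whenever $\delta>0$ is small enough, $x\in\Phi\cap\B_\delta(x^*)$ and $y\in Y(x^*)\cap\B_\delta(y^*)$.
\end{definition}

The main result of \cite{DZ} consists of necessary conditions and sufficient conditions for (\ref{lmm}), stated there as Theorems 3.1--3.3. The proof of the first two theorems follows a branch $y(x)$ of lower-level Karush-Kuhn-Tucker (KKT) points, as in the sensitivity theory of Fiacco (1983) \cite{Fiacco}, and differentiates $f(x,y(x))$ twice. To connect this function with (\ref{lmm}), one must also know that $y(x)$ is a maximizer over a ball whose radius does not depend on $x$. The third theorem is proved separately, from the strong regularity theorem of Robinson (1980) \cite{Rob} and the generalized Jacobians of the branch.

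Dai and Zhang (2021) \cite{DZ21} reduced the size of the matrices in these conditions, starting from the results of \cite{DZ}. Ma, Yao, Ye and Zhang (2023) \cite{MYYZ}, for constant $Y$, and Ma and Ye (2025) \cite{MY}, for coupled constraints, obtained conditions of this type under weaker assumptions. They develop a theory of calm local minimax points, those with $\eta(\delta)=O(\delta)$, by means of second-order variational analysis, and pass to local minimax points by a further lemma. Cipolla, Stein and Zemkoho (2026) \cite{CSZ} treated convex-concave quadratic problems, using Wolfe duality for stationarity and the KKT branch for sufficiency.

In this paper we prove the three theorems of \cite{DZ} without solving the lower-level problem, or its KKT system, at any $x\ne x^*$. Completing a square shows that, for a suitable multiplier depending affinely on $x$, the Lagrangian splits to second order into a quadratic polynomial $q(x)$ and a quadratic form in a shifted variable. It follows that $f\le q+o(\|x-x^*\|^2)$ at \emph{every} nearby feasible point, which gives both theorems on necessity. It also follows that $f=q+o(\|x-x^*\|^2)$ at \emph{one} feasible point for each $x$, which gives sufficiency. Besides Taylor's formula and the implicit function theorem, applied once to the constraints, we quote only the textbook optimality conditions for a nonlinear program without parameters. These are also quoted in \cite{DZ}.

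The ingredients are classical. Direct Taylor expansion gives the unconstrained Schur complement conditions in \cite{JNJ}. Estimating a value function separately from above and below is a standard method of perturbation analysis; see Shapiro (1985) \cite{Sh} and Bonnans and Shapiro (2000) \cite{BS}. We make a Hessian definite by adding a squared constraint, as in the lemma of Finsler and Debreu \cite{Deb} and the augmented Lagrangian of Hestenes (1969) \cite{Hes}. Our contribution is the short proof that results from combining them with the identity (\ref{key}).

\section{Estimates of the Value Function}

Throughout, $f,h,g$ are of class $C^2$ near $(x^*,y^*)$ and $y^*\in Y(x^*)$. The lower-level problem $\max\{f(x,y):y\in Y(x)\}$ has the Lagrangian
$$
\cL(x;y,\mu,\lambda)=f(x,y)+\mu^Th(x,y)-\lambda^Tg(x,y).
$$
The symbol $\cJ$ denotes a Jacobian. A star on a function or its derivative means evaluation at $(x^*,y^*)$, or at $(x^*;y^*,\mu^*,\lambda^*)$. The KKT conditions at $y^*$ are
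\begin{equation}\label{kkt}
\nabla_y\cL^*=0,\qquad h^*=0,\qquad 0\le\lambda^*\perp g^*\le0.
\end{equation}
With $I^*=\{i:g_i^*=0\}$, the critical cone is
\begin{equation}\label{cone}
\cC_{x^*}(y^*)=\{d:\ \cJ_yh^*d=0;\ \cJ_yg_i^*d\le0,\ i\in I^*;\ \cJ_yf^*d\ge0\}.
\end{equation}
The linear independence constraint qualification (LICQ) requires the rows of $\cJ_yh^*$ and the rows $\cJ_yg_i^*$, $i\in I^*$, to be linearly independent.

\begin{definition}\label{def:A}
{\bf Assumption A} consists of (\ref{kkt}), LICQ, and negative definiteness of $\nabla^2_{yy}\cL^*$ on ${\rm aff}\,\cC_{x^*}(y^*)$. The {\bf Jacobian uniqueness conditions} consist of (\ref{kkt}), LICQ, strict complementarity ($\lambda_i^*>0$ for all $i\in I^*$), and $d^T\nabla^2_{yy}\cL^*d<0$ for all nonzero $d\in\cC_{x^*}(y^*)$.
\end{definition}

\begin{remark}\rm
We have corrected three misprints in the arXiv version of \cite{DZ}. The multiplier $\lambda^*$ is nonnegative, and strict second-order inequalities exclude the zero vector. Also, the last inequality in (\ref{cone}) is printed there as $\le0$. The printed cone contains (\ref{cone}), so the printed hypotheses imply ours. The lower-level necessary condition, however, fails on that larger cone: take $f=y+y^2$, $g=y$, $y^*=0$ and $d=-1$.
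\end{remark}

\subsection{Under Assumption A}

Given (\ref{kkt}), put
$$
\alpha=\{i:\lambda_i^*>0\},\quad c=(h,g_\alpha),\quad \nu^*=(\mu^*,-\lambda^*_\alpha),\quad D=\cJ_yc^*,\quad Q=\nabla^2_{yy}\cL^*,
$$
so that $\cL(x;y,\mu^*,\lambda^*)=f(x,y)+\nu^{*T}c(x,y)$. With $\nabla^2_{yx}\cL=\cJ_x\nabla_y\cL$, let
$$
K_\alpha=\begin{bmatrix}Q&D^T\\ D&0\end{bmatrix},\qquad
N_\alpha=\begin{bmatrix}\nabla^2_{yx}\cL^*\\ \cJ_xc^*\end{bmatrix}.
$$
We first recall some standard linear algebra.

\begin{lemma}\label{lem:lin}
The Jacobian uniqueness conditions imply Assumption A. Under Assumption A, $Q$ is negative definite on $\ker D$, the matrix $K_\alpha$ is nonsingular, and there are $\rho,\gamma>0$ with
\begin{equation}\label{finsler}
\tfrac12e^TQe-\rho\|De\|^2\le-2\gamma\|e\|^2\qquad\text{for all } e\in\R^m.
\end{equation}
\end{lemma}
{\bf Proof.} By (\ref{kkt}), $\cJ_yf^*d=\sum_{i\in\alpha}\lambda_i^*\cJ_yg_i^*d$ when $\cJ_yh^*d=0$. Hence
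$$
\cC_{x^*}(y^*)=\{d\in\ker D:\ \cJ_yg_i^*d\le0,\ i\in I^*\setminus\alpha\}.
$$
Under strict complementarity this cone is a subspace, which proves the first claim. In general, LICQ provides a vector of $\ker D$ at which all the displayed inequalities are strict. So the cone has interior in $\ker D$, and its affine hull is $\ker D$.

If $Q\xi+D^Tp=0$ and $D\xi=0$, then $\xi^TQ\xi=0$. Thus $\xi=0$, and $p=0$ by LICQ. Finally, if (\ref{finsler}) failed for all $\rho,\gamma$, there would be unit vectors $e_k$ with $\frac12e_k^TQe_k-k\|De_k\|^2>-1/k$. A cluster point $e$ would be a unit vector with $De=0$ and $e^TQe\ge0$, a contradiction. \hfill$\Box$

\medskip
Define the matrices $M$ (with $m$ rows), $P$ and $S$ by
\begin{equation}\label{S}
\begin{bmatrix}M\\ P\end{bmatrix}=-K_\alpha^{-1}N_\alpha,\qquad
S=\nabla^2_{xx}\cL^*-N_\alpha^TK_\alpha^{-1}N_\alpha,
\end{equation}
and let
$$
q(x)=f^*+(\nabla_x\cL^*)^T(x-x^*)+\tfrac12(x-x^*)^TS(x-x^*).
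$$
For the rest of this section, and in the proofs of Section 3, we translate the variables and $f$ so that
$$
x^*=0,\qquad y^*=0,\qquad f^*=0.
$$

\begin{lemma}\label{lem:key}
Let Assumption A hold and write $e=y-Mx$. As $(x,y)\to0$,
\begin{align}
f(x,y)+(\nu^*+Px)^Tc(x,y)&=q(x)+\tfrac12e^TQe+o(\|x\|^2+\|e\|^2),\label{key}\\
c(x,y)&=De+o(\|x\|+\|e\|).\label{clin}
\end{align}
\end{lemma}
{\bf Proof.} Regard $f(x,y)+(\nu^*+p)^Tc(x,y)$ as a function of $x$ and $\zeta=(y,p)$. At the origin it vanishes, and so does its $\zeta$-gradient $(\nabla_y\cL^*,c^*)$. Its second-order Taylor polynomial is therefore
\begin{multline*}
(\nabla_x\cL^*)^Tx+\tfrac12x^T\nabla^2_{xx}\cL^*x+\zeta^TN_\alpha x+\tfrac12\zeta^TK_\alpha\zeta\\
=q(x)+\tfrac12(\zeta+K_\alpha^{-1}N_\alpha x)^TK_\alpha(\zeta+K_\alpha^{-1}N_\alpha x).
\end{multline*}
Choose $p=Px$. Then $\zeta+K_\alpha^{-1}N_\alpha x=(e,0)$ and $\|\zeta\|=O(\|x\|+\|e\|)$, which gives (\ref{key}). The definition of $M$ implies $DM=-\cJ_xc^*$. So the linear part of $c$ is $\cJ_xc^*x+Dy=De$, which gives (\ref{clin}). \hfill$\Box$

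\begin{proposition}\label{prop:up}
Let Assumption A hold and let $\gamma$ be as in (\ref{finsler}). For every $\tau>0$ there is $r>0$ such that
\begin{equation}\label{up}
f(x,y)\le q(x)+\tau\|x\|^2-\gamma\|y-Mx\|^2
\end{equation}
whenever $\|x\|\le r$, $\|y\|\le r$ and $y\in Y(x)$.
\end{proposition}
{\bf Proof.} For $(x,y)$ near the origin, the vector $\nu^*+Px-\rho c(x,y)$ is close to $(\mu^*,-\lambda_\alpha^*)$, so its $\alpha$-components are negative. If $y\in Y(x)$, then $h=0$ and $g_\alpha\le0$, and the inner product of this vector with $c$ is nonnegative. That is,
$$
(\nu^*+Px)^Tc(x,y)\ge\rho\|c(x,y)\|^2.
$$
Insert this in (\ref{key}), and use (\ref{clin}) and then (\ref{finsler}):
\begin{align*}
f(x,y)&\le q(x)+\tfrac12e^TQe-\rho\|De\|^2+o(\|x\|^2+\|e\|^2)\\
&\le q(x)-2\gamma\|e\|^2+o(\|x\|^2+\|e\|^2).
\end{align*}
For small $r$ the remainder is at most $\tau\|x\|^2+\gamma\|e\|^2$. \hfill$\Box$

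\subsection{Under Jacobian uniqueness}

With strict complementarity, the bound $q(x)$ is attained to second order.

\begin{proposition}\label{prop:low}
Let the Jacobian uniqueness conditions hold. For each $x$ near $0$ there is $\hat y(x)\in Y(x)$ such that, as $x\to0$,
$$
\hat y(x)=Mx+o(\|x\|),\qquad f(x,\hat y(x))=q(x)+o(\|x\|^2).
$$
\end{proposition}
{\bf Proof.} Consider the equation $c(x,Mx+D^Ts)=0$. By (\ref{clin}), at the origin its $x$-derivative is $0$ and its $s$-derivative is $DD^T$, which is nonsingular by LICQ. The implicit function theorem gives a solution $s(x)=o(\|x\|)$ with $s(0)=0$. Put $\hat y(x)=Mx+D^Ts(x)$. The constraints not included in $c$ are inactive at the origin, so $\hat y(x)\in Y(x)$ for small $x$. Now apply (\ref{key}) with $c=0$ and $e=o(\|x\|)$. \hfill$\Box$

\begin{remark}\label{rem:K}\rm
In place of $S$, the conditions in \cite{DZ} contain $\nabla^2_{xx}\cL^*-N^TK^{-1}N$, where
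$$
K=\begin{bmatrix}
Q&0&(\cJ_yh^*)^T&(\cJ_yg^*)^T\\
0&-2\,{\rm Diag}(\lambda^*)&0&R\\
\cJ_yh^*&0&0&0\\
\cJ_yg^*&R&0&0
\end{bmatrix},\qquad
N=\begin{bmatrix}\nabla^2_{yx}\cL^*\\0\\ \cJ_xh^*\\ \cJ_xg^*\end{bmatrix},
$$
and $R=2\,{\rm Diag}(\sqrt{-g^*})$. Under Jacobian uniqueness the two matrices are equal (compare \cite{DZ21}). Indeed, the second block row of $K(\xi,w,p,s)=Nd$ says that $w_i=0$ for $i\in\alpha$ and $s_i=0$ for $i\notin\alpha$. The other rows then say that $K_\alpha(\xi,p,s_\alpha)=N_\alpha d$, and determine $w_i$ for $i\notin\alpha$. The solution is unique, so $K$ is nonsingular, and
$$
N^TK^{-1}Nd=N_\alpha^T(\xi,p,s_\alpha)=N_\alpha^TK_\alpha^{-1}N_\alpha d.
$$
\end{remark}

\section{Optimality Conditions}

Let $H,G$ be of class $C^1$ near $x^*\in\Phi$, and let $I(x^*)=\{i:G_i(x^*)=0\}$. The Mangasarian-Fromovitz constraint qualification (MFCQ) requires that $\cJ H(x^*)$ have full row rank and that some $d\in\ker\cJ H(x^*)$ satisfy $\nabla G_i(x^*)^Td<0$ for all $i\in I(x^*)$.

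For the problem $\min\{\psi(x):x\in\Phi\}$, with $\psi$ of class $C^1$ and $a=\nabla\psi(x^*)$, the multiplier set and the critical cone are
\begin{align*}
\Lambda_a&=\{(u,v):\ a+\cJ H(x^*)^Tu+\cJ G(x^*)^Tv=0,\ \ 0\le v\perp G(x^*)\},\\
\cC_a&=\{d:\ \cJ H(x^*)d=0;\ \nabla G_i(x^*)^Td\le0,\ i\in I(x^*);\ a^Td\le0\}.
\end{align*}
When $H,G$ are of class $C^2$, put
$$
\sigma_a(d)=\sup_{(u,v)\in\Lambda_a}d^T\Big[\sum_{j=1}^{n_1}u_j\nabla^2H_j(x^*)+\sum_{i=1}^{n_2}v_i\nabla^2G_i(x^*)\Big]d.
$$
We use the following textbook facts \cite[Chapters 3 and 5]{BS}.
\begin{itemize}
\item[(N)] If $x^*$ is a local minimizer and MFCQ holds, then $\Lambda_a$ is nonempty, compact and convex. If moreover $\psi,H,G$ are of class $C^2$, then $d^T\nabla^2\psi(x^*)d+\sigma_a(d)\ge0$ on $\cC_a$. Linear independence of the active constraint gradients implies MFCQ and uniqueness of the multiplier.
\item[(S)] If $\psi,H,G$ are of class $C^2$, $\Lambda_a\ne\emptyset$ and $d^T\nabla^2\psi(x^*)d+\sigma_a(d)>0$ on $\cC_a\setminus\{0\}$, then $\psi(x)\ge\psi(x^*)+\kappa\|x-x^*\|^2$ for some $\kappa>0$ and all $x\in\Phi$ near $x^*$.
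\end{itemize}
For $a=\nabla_x\cL^*$ we write $\Lambda(x^*)$, $\cC(x^*)$ and $\sigma$. In view of Lemma \ref{lem:lin} and Remark \ref{rem:K}, each theorem below contains the theorem of \cite{DZ} with the same number.

\begin{theorem}\label{th:nec}
(Necessary Optimality Conditions) Let $(x^*,y^*)$ be a local minimax point of Problem (\ref{P}) at which the lower-level LICQ holds.
\begin{itemize}
\item[(i)] Exactly one pair $(\mu^*,\lambda^*)$ satisfies (\ref{kkt}), and $d^T\nabla^2_{yy}\cL^*d\le0$ for all $d\in\cC_{x^*}(y^*)$.
\item[(ii)] If also Assumption A holds and $\Phi$ satisfies MFCQ at $x^*$, then $\Lambda(x^*)$ is nonempty, compact and convex.
\item[(iii)] If in addition $H,G$ are of class $C^2$ near $x^*$, then the supremum defining $\sigma$ is attained and
\begin{equation}\label{sonc}
d^TSd+\sigma(d)\ge0\qquad\text{for all } d\in\cC(x^*).
\end{equation}
\end{itemize}
\end{theorem}
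{\bf Proof.} By the left inequality of (\ref{lmm}), $y^*$ is a local minimizer of $-f(x^*,\cdot)$ on $Y(x^*)$. Part (i) is (N) for this problem.

For (ii) and (iii), fix $\tau>0$ and take $r$ from Proposition \ref{prop:up}. Choose $\delta\in(0,r]$ so small that (\ref{lmm}) holds and $\eta(\delta)\le r$. The right inequality of (\ref{lmm}) and (\ref{up}) give
$$
0\le q(x)+\tau\|x\|^2\qquad\text{for all }x\in\Phi\cap\B_\delta(0).
$$
Thus $0$ is a local minimizer on $\Phi$ of the polynomial $q+\tau\|\cdot\|^2$. Its gradient at $0$ is $\nabla_x\cL^*$ for every $\tau$, and its Hessian is $S+2\tau I$. Hence (N) gives (ii), and in case (iii) it gives $d^TSd+2\tau\|d\|^2+\sigma(d)\ge0$ on $\cC(x^*)$. Letting $\tau\downarrow0$ proves (\ref{sonc}). The supremum is attained because $\Lambda(x^*)$ is compact. \hfill$\Box$

\begin{theorem}\label{th:suf}
(Second-order Sufficient Optimality Conditions) Let $H,G$ be of class $C^2$ near $x^*\in\Phi$. Suppose that the Jacobian uniqueness conditions hold, that $\Lambda(x^*)\ne\emptyset$, and that
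\begin{equation}\label{sosc}
d^TSd+\sigma(d)>0\qquad\text{for all } d\in\cC(x^*)\setminus\{0\}.
\end{equation}
Then $(x^*,y^*)$ is a local minimax point of Problem (\ref{P}). Moreover, for any $\delta_0,\varepsilon_0>0$ there are $\delta_1\in(0,\delta_0)$, $\varepsilon_1\in(0,\varepsilon_0)$ and $\gamma_1,\gamma_2>0$ such that
\begin{equation}\label{growth}
f(x^*,y)+\frac{\gamma_1}{2}\|y-y^*\|^2\le f^*\le
\sup_{z\in Y(x)\cap\B_{\varepsilon_0}(y^*)}f(x,z)-\frac{\gamma_2}{2}\|x-x^*\|^2
\end{equation}
for all $x\in\Phi\cap\B_{\delta_1}(x^*)$ and $y\in Y(x^*)\cap\B_{\varepsilon_1}(y^*)$.
\end{theorem}
{\bf Proof.} For small $\varepsilon_1$, the left inequality of (\ref{growth}) is (\ref{up}) at $x=0$, with $\gamma_1=2\gamma$.

By (S) applied to $q$, there is $\gamma_2>0$ with $q(x)\ge\gamma_2\|x\|^2$ for $x\in\Phi$ near $0$. Put $\ell=\|M\|+1$. Proposition \ref{prop:low} then gives a positive $\delta_1<\min\{\delta_0,\varepsilon_0/\ell\}$ such that, for $x\in\Phi\cap\B_{\delta_1}(0)$,
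$$
\hat y(x)\in Y(x),\qquad \|\hat y(x)\|\le\ell\|x\|,\qquad f(x,\hat y(x))\ge\frac{\gamma_2}{2}\|x\|^2.
$$
Taking $z=\hat y(x)$ proves the right inequality of (\ref{growth}), and also that of (\ref{lmm}) with $\eta(\delta)=\ell\delta$. For small $\delta$ the maximum in (\ref{lmm}) exists, since $f(x,\cdot)$ is continuous on the nonempty compact set $Y(x)\cap\B_{\ell\delta}(0)$. \hfill$\Box$

\medskip
The third theorem of \cite{DZ} is phrased in terms of the Clarke Jacobian $\mathcal W$ of the projection onto $\R^{m_2}_-$ at $\lambda^*+g^*$. Explicitly, $\mathcal W$ consists of the matrices $W={\rm Diag}(w)$ with $w\in[0,1]^{m_2}$, $w_i=0$ for $i\in\alpha$, and $w_i=1$ for $i\notin I^*$. For such $W$, the matrix $\mathcal H(W)$, written $H(x^*,W)$ in \cite{DZ}, is defined by
\begin{equation}\label{HW}
\begin{bmatrix}
Q&(\cJ_yh^*)^T&(\cJ_yg^*)^T\\
\cJ_yh^*&0&0\\
(I-W)\cJ_yg^*&0&W
\end{bmatrix}\mathcal H(W)=
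\begin{bmatrix}\nabla^2_{yx}\cL^*\\ \cJ_xh^*\\ (I-W)\cJ_xg^*\end{bmatrix}.
\end{equation}
The term involving this matrix turns out to be zero, so the result is already contained in Theorem \ref{th:nec}.

\begin{theorem}\label{th:A}
(First-order Necessary Optimality Conditions under Assumption A) Let $(x^*,y^*)$ be a local minimax point of Problem (\ref{P}) at which the lower-level LICQ holds, with $H,G$ only of class $C^1$. Then Theorem \ref{th:nec}(i) holds. If also Assumption A holds and $\Phi$ satisfies MFCQ at $x^*$, then for every $W\in\mathcal W$ the matrix $\mathcal H(W)$ is well defined, and the solutions $(u,v)$ of
\begin{gather*}
\nabla_x\cL^*-\mathcal H(W)^T\nabla_{y,\mu,\lambda}\cL^*+\cJ H(x^*)^Tu+\cJ G(x^*)^Tv=0,\\
H(x^*)=0,\qquad 0\le v\perp G(x^*)\le0
\end{gather*}
form the nonempty compact convex set $\Lambda(x^*)$.
\end{theorem}
{\bf Proof.} Let $(\xi,p,s)$ be in the kernel of the square matrix in (\ref{HW}), and put $t=\cJ_yg^*\xi$. The last block row reads $(1-w_i)t_i+w_is_i=0$. So $s_it_i\le0$ for all $i$, $t_\alpha=0$, and $s_i=0$ for $i\notin I^*$. With the second block row this gives $\xi\in\ker D$, and the first gives $\xi^TQ\xi=-s^Tt\ge0$. Hence $\xi=0$, and $(p,s)=0$ by LICQ. Thus $\mathcal H(W)$ is well defined.

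By (\ref{kkt}), $\nabla_{y,\mu,\lambda}\cL^*=(0,0,-g^*)$. Its nonzero entries lie in the positions $i\notin I^*$ of the last block. There $w_i=1$, and (\ref{HW}) says that the corresponding row of $\mathcal H(W)$ is zero. Therefore $\mathcal H(W)^T\nabla_{y,\mu,\lambda}\cL^*=0$, and Theorem \ref{th:nec}(i)--(ii) finishes the proof. \hfill$\Box$

\section{Some Concluding Remarks}

The optimality conditions of \cite{DZ} all follow from the identity (\ref{key}). For necessity it is combined with the sign of the constraints, and for sufficiency it is evaluated at a point where the active constraints vanish. The argument gives two small additions to the statements in \cite{DZ}: condition (\ref{sonc}) holds under Assumption A alone, and the radius in Theorem \ref{th:suf} may be taken to be $\eta(\delta)=(\|M\|+1)\delta$. It does not give the differentiability properties of the solution mapping established in \cite[Section 2]{DZ}, which the three theorems do not need.

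Strict complementarity cannot simply be deleted from Theorem \ref{th:suf}. Take $\Phi=\R$, $g=y$ and $f=-y^2+2xy-x^2/2$. At the origin Assumption A holds, $\nabla_x\cL^*=0$ and $S=1$. Yet $f<0$ whenever $x>0\ge y$, so the origin is not a local minimax point. For conditions that take weakly active constraints into account, we refer to \cite{MY}.

\end{document}
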